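# Optimal subsample shapes for spatial subsample bootstraps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial subsample bootstraps use shrunken copies of the study region as subsamples and tune their size. We ask what shape the subsamples should have. For a weakly dependent stationary field observed at uniformly scattered sites, the criterion is the asymptotic mean squared error of the bootstrap variance at the best size. Under isotropy, the ball has the smallest bias of all shapes of a given volume, but it also has the largest variance. We resolve this conflict in the plane by a sharp inequality for sets of finite perimeter, which strengthens the isoperimetric inequality. When the leading bias is nonzero, the disc is the unique best shape for isotropic fields. For anisotropic planar fields, the disc is minimax over orientations, and any shape that minimizes the bias is at least 90% efficient. As the spatial dimension $d$ grows, the efficiency of the ball for isotropic fields tends to one, whereas cubes inflate the risk by a factor asymptotic to $3d/(2\pi e)$. The exact optimum for fixed $d\ge3$ remains open.

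*Key words and phrases:* Additive energy, block shape, covariogram, irregularly spaced spatial data, isoperimetric inequality, subsampling.

## 1. Introduction

A block of a time series is described by its length. A block of spatial data also has a shape, which affects both the bias and the variance of a resampling estimator.

The choice of size is well understood. Sherman (1996) studied its optimal order for planar lattice data, and Nordman and Lahiri (2004) obtained the optimal constant. Recently, Li and Zhang (2026) introduced the spatial multiplier subsample bootstrap (SMSB) and the spatial empirical subsample bootstrap (SESB) for high-dimensional data at irregular sites. Their optimal size involves the geometry through a variance constant $K_0$ and a boundary functional $V$.

In that construction the subsamples inherit the shape of the study region. Other choices are possible, such as the cubic blocks of Lahiri and Zhu (2006), and the constants of Nordman and Lahiri (2004) allow particular shapes to be compared. We know of no optimization over all shapes. Symmetrization does not decide the matter. At fixed volume and under isotropy, the isoperimetric inequality makes the ball best for bias, while Riesz's rearrangement inequality makes it worst for variance.

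This paper makes three contributions. First, we prove that every planar set of finite area and perimeter satisfies

$$
\operatorname{Per}(E)^2\int_{\mathbb R^2}|E\cap(E+h)|^2\,dh\ \ge\ \Big(4\pi-\frac{64}{3\pi}\Big)|E|^4. \tag{1.1}
$$

For $|E|>0$, equality holds only for discs. No convexity or connectedness is assumed. This identifies the best planar shape for isotropic fields. Second, we give optimality and near-optimality results for anisotropic planar fields. Third, we show that the efficiency of balls for isotropic fields tends to one as $d\to\infty$.

Section 2 describes the problem, and Section 3 defines the procedures. Section 4 states the main results, which are applied to the choice of shape in Section 5. Sections 6 and 7 contain examples and remarks. The proofs are in the Supplementary Materials below.

**Notation.** We write $|E|$ for volume, $\operatorname{Per}(E)$ for perimeter, $\partial^*E$ for the reduced boundary and $\nu$ for the outer normal. The unit ball has volume $\omega_d$, and $B$ is the ball of volume one. For $0<|E|<\infty$, put

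$$
g_E(h)=|E\cap(E+h)|,\qquad \Lambda(E)=\int g_E^2,\qquad K(E)=\frac{\Lambda(E)}{|E|^3},
$$

$$
V_E(h)=\frac12\int_{\partial^*E}|h\cdot\nu|,\qquad m(E)=\frac{\operatorname{Per}(E)^d}{d^d\omega_d|E|^{d-1}},\qquad \mathcal R(E)=\frac{m(E)K(E)}{K(B)}.
$$

The constant $K$ is affine invariant and satisfies $K(E)\le K(B)$. We have $m(E)\ge1$, with equality only for balls. For $d=2$, $K(B)=1-16/(3\pi^2)=0.45962\ldots$ (Nordman and Lahiri, 2004, Table 3). Sets are identified up to null sets.

## 2. Problem description and sampling design

### 2.1 Problem description

A stationary field $\mathbf Y=(Y_1,\dots,Y_p)^\top$ on $\mathbb R^d$, $d\ge2$, is observed at sites $s_1,\dots,s_n$ in a region of volume $\lambda^d$. The number of components $p$ may depend on $n$ arbitrarily. Let $\bar Y_j$ be the sample mean of $Y_j$, and let $\sigma_j(h)=\operatorname{Cov}(Y_j(0),Y_j(h))$. The targets are

$$
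\Xi_j=\lambda^d\operatorname{Var}(\bar Y_j\mid s_1,\dots,s_n).
$$

Following Li and Zhang (2026), we judge estimators by the risk $p^{-1}\sum_j\mathbb E(\hat\Xi_j-\Xi_j)^2$.

### 2.2 The sampling design

A *template* is a bounded Borel set of volume one and finite perimeter whose topological boundary is Lebesgue null. The study region is $R_\lambda=\lambda R_0$, where $R_0$ is a template and $\lambda\to\infty$. The sampling intensity is $\Delta=n/\lambda^d$.

## 3. Methodology

### 3.1 Subsample bootstraps with a general template

Fix a template $E$, which need not be $R_0$, and a size $b$. Let $E_1,\dots,E_N$ be the sets $c+bE$, $c\in\delta\mathbb Z^d$, that lie in $R_\lambda$. The spacing $\delta$ stays in a compact subset of $(0,\infty)$. If $E_k$ contains $n_k$ sites, with local mean $\bar Y_j(k)$, put

$$
\hat T_j(k)=(n_k/\Delta)^{1/2}\{\bar Y_j(k)-\bar Y_j\},
$$

with $\hat T_j(k)=0$ if $n_k=0$. The SMSB attaches independent multipliers to these statistics, and the SESB resamples them. The two bootstrap variances are

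$$
\Xi_j^*=\frac1N\sum_k\hat T_j(k)^2,\qquad \Xi_j^\circ=\Xi_j^*-\Big\{\frac1N\sum_k\hat T_j(k)\Big\}^2 .
$$

### 3.2 Connection to existing extremal problems

To leading order, these are lag-window estimators with window $g_E(\cdot/b)$. Kolokotrones et al. (2024) showed that no optimal first-order window exists for time series. Restricting the window to the covariogram of a set makes the problem geometric.

The competition between perimeter and overlap resembles the liquid drop model. Knüpfer and Muratov (2013) studied its planar version. Chodosh and Gianocca (2026) solved the Coulomb case in $\mathbb R^3$. Deng and Luo (2026) treat Riesz interactions in $\mathbb R^3$, and bound the spherical means of $g_E$ from below in terms of volume and perimeter. Those energies are linear in $g_E$ with a fixed kernel, whereas $\Lambda$ is quadratic in $g_E$. We do not use these results.

The functional $\Lambda$ is also the additive energy of $E$. Shao (2013) studies its large values. Here we need lower bounds.

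## 4. Theoretical results

### 4.1 Assumptions

**Assumption 1 (Condition on the field).** The field is measurable and strictly stationary, with finite fourth moments. There is a fixed bounded function $\rho$ with $\int(1+|h|)\rho(h)\,dh<\infty$ such that, for all $j$, $|\sigma_j|\le\rho$ and

$$
|\operatorname{cum}(Y_j(0),Y_j(h_1),Y_j(h_2),Y_j(h_3))|\le\rho(h_1)\rho(h_2)\rho(h_3).
$$

**Assumption 2 (Condition on the sites).** The sites are i.i.d. uniform on $R_\lambda$ and independent of the field, and $\Delta$ is bounded away from zero.

The intensity may diverge. The assumptions concern only the statistical model and play no part in Theorems 1 and 2.

### 4.2 Main results

Define

$$
\Phi_j(E)=\int V_E\,\sigma_j,\quad \xi_j=\int\sigma_j+\frac{\sigma_j(0)}\Delta,\quad S_1(E)=\frac1p\sum_j\Phi_j(E)^2,\quad S_2=\frac1p\sum_j\xi_j^2 .
$$

We begin by extending the risk expansion of Li and Zhang (2026, Proposition 2) to $E\ne R_0$.

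**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $b=\beta\lambda^{d/(d+2)}$ with $\beta$ in a compact subset of $(0,\infty)$. For each template $E$, and for $\hat\Xi=\Xi^*$ or $\Xi^\circ$,*

$$
\lambda^{2d/(d+2)}\,\frac1p\sum_j\mathbb E(\hat\Xi_j-\Xi_j)^2=\beta^{-2}S_1(E)+2\beta^dK(E)S_2+o(1).
$$

*Proof.* See Section A. □

The infimum of the leading term over $\beta>0$ is

$$
M(E)=(1+2/d)\,S_1(E)^{d/(d+2)}\{dK(E)S_2\}^{2/(d+2)}. \tag{4.1}
$$

It does not involve $R_0$. When $M(E)>0$, we call $\inf_{E'}M(E')/M(E)$ the *efficiency* of $E$. Under isotropy, $S_1(E)$ is proportional to $\operatorname{Per}(E)^2$, so minimizing $M$ amounts to minimizing $\mathcal R$.

**Theorem 1.** *Let $E\subset\mathbb R^2$ have finite perimeter and $0<|E|<\infty$. Then*

$$
\mathcal R(E)\ge\min\{m(E)^{1/50},\,1.001\}.
$$

*In particular, (1.1) holds, with equality if and only if $E$ is a disc.*

*Proof.* See Sections B and C. □

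**Remark 1.** Inequality (1.1) says that $m(E)\ge K(B)/K(E)$. Since the right side is at least one, it contains the planar isoperimetric inequality.

**Theorem 2.** *For every $d\ge2$ and every template $E\subset\mathbb R^d$,*

$$
\mathcal R(E)\ge(d+1)^{-2}\exp\big(-\tfrac52\sqrt d-5\big).
$$

*Hence $\inf_E\mathcal R(E)^{2/(d+2)}=1-O(d^{-1/2})$. For the cube, $\mathcal R^{2/(d+2)}\sim3d/(2\pi e)$ as $d\to\infty$.*

*Proof.* See Section D. □

## 5. Choice of the optimal subsample shape

### 5.1 Theoretical choice of the shape

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that every $\sigma_j$ is radial and $M(B)>0$. Then $M(E)=\mathcal R(E)^{2/(d+2)}M(B)$. For $d=2$, discs are the only optimal templates. As $d\to\infty$, the ball has efficiency $1-O(d^{-1/2})$.*

*(ii) Suppose that $d=2$, that every $\sigma_j(h)$ is a function of $|Th|$ for one matrix $T$ with $\det T=1$, and that $M(T^{-1}B)>0$. Then the translates of the ellipse $T^{-1}B$ are the only optimal templates.*

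*(iii) With no symmetry assumption on the $\sigma_j$,*

$$
\max_{Q\in SO(d)}M(QE)\ge\mathcal R(E)^{2/(d+2)}M(B).
$$

*Thus, for $d=2$, the disc is minimax over orientations.*

*Proof.* See Section E. □

When the anisotropy is known but not elliptical, little is lost by ignoring the variance.

**Theorem 3.** *Let $d=2$, and let Assumptions 1 and 2 hold. If $W$ minimizes $S_1$ among templates, then $M(E)\ge(\sqrt8/\pi)M(W)\ge0.9\,M(W)$ for every template $E$.*

*Proof.* See Section E. □

### 5.2 Practical choice of the shape

In the plane, $V_B(h)=2|h|/\sqrt\pi$. Provided $M(B)>0$, the best discs have radius $b/\sqrt\pi$, where

$$
b^4=\frac{2\lambda^2\sum_j\{\int|h|\sigma_j(h)\,dh\}^2}{\pi K(B)\sum_j\xi_j^2}.
$$

This is the size formula of Li and Zhang (2026), evaluated for the disc. No further tuning parameter appears.

## 6. Numerical examples

Table 1 evaluates Corollary 1(i) with the values of $K$ in Nordman and Lahiri (2004). It shows the asymptotic cost of copying the shape of the study region when the field is isotropic.

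**Table 1.** Risk relative to the disc or ball.

| Template | $K(E)$ | $\operatorname{Per}(E)^d$ | $M(E)/M(B)$ |
|---|---|---|---|
| Square | 4/9 | 16 | 1.110 |
| Rectangle, 2:1 | 4/9 | 18 | 1.177 |
| Equilateral triangle | 2/5 | $12\sqrt3$ | 1.200 |
| Rectangle, 4:1 | 4/9 | 25 | 1.387 |
| Cube, $d=3$ | 8/27 | 216 | 1.250 |

Theorem 2 is informative only for large $d$. For $d=3$, Lemma B.1 gives $\mathcal R(E)\ge\Psi_3(1)/K(B)$, where $K(B)=34/105$. Numerical integration gives $\Psi_3(1)\approx0.283$, which puts the efficiency of the ball above $0.94$.

## 7. Concluding remarks

Theorem 1 does not extend to convex combinations of covariograms. Let $D$ be the unit disc and $R$ a rectangle with sides $5/4$ and $L$. Averaging the two corresponding estimators gives the window $k_\alpha=(1-\alpha)g_D/\pi+\alpha g_R/|R|$. The analogue of the ratio in (1.1) is

$$
\{2(1-\alpha)+\alpha\operatorname{Per}(R)/|R|\}^2\int k_\alpha^2 .
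$$

As $L\to\infty$, its logarithmic derivative at $\alpha=0$ tends to $2\{\mathbb E(1-\frac45|H|)_+/K(B)-\frac65\}$. Here $H$ is one coordinate of the difference of two independent uniform points of $D$. We have $\mathbb E|H|=256/(45\pi^2)$, and the density of $H$ at $2-t$ is at most $t^2(1-t/4)/\pi$ for $0\le t\le2$. Therefore

$$
\mathbb E(1-\tfrac45|H|)_+=1-\tfrac45\mathbb E|H|+\tfrac45\mathbb E(|H|-\tfrac54)_+<0.5509<\tfrac65K(B).
$$

So a small weight on long rectangles improves on the disc, although no single template does.

We have not proved that the ball is exactly optimal for any fixed $d\ge3$, and we leave this as a conjecture. Our criterion also concerns variance estimation only, and coverage error may favor other shapes.

## Supplementary Materials

Auxiliary notation is local to each section. We use the following facts for sets of finite volume and perimeter (Galerne, 2011):

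$$
0\le|E|-g_E(h)\le V_E(h),\qquad \lim_{t\downarrow0}\frac{|E|-g_E(th)}t=V_E(h). \tag{S.1}
$$

The function $V_E$ is a norm, and its mean on the unit sphere is $\omega_{d-1}\operatorname{Per}(E)/(d\omega_d)$.

### A. Proof of Proposition 1

Fix a component, drop its index and take its mean to be zero. All bounds are uniform in $j$, because the dominating function $\rho$ is fixed. Note that $b^d/\lambda^d\asymp b^{-2}$.

Put $\epsilon_k=n_k/(\Delta b^d)-1$ and $\epsilon=b^{-d/2}\log\lambda$. By Bernstein's inequality, the event $G=\{\max_k|\epsilon_k|\le\epsilon\}$ fails with probability at most $2N\exp(-c\log^2\lambda)$. Given the sites, the estimators have $L^2$ norm $O(\lambda^d)$. Hence $G^c$ contributes negligibly.

Define

$$
w(x,y)=\frac{\lambda^d}{Nb^d}\sum_k1_{E_k}(x)1_{E_k}(y),
$$

and let $\hat w$ be the same sum with weights $(1+\epsilon_k)^{-1}$. On $G$, $\hat w=w\{1+O(\epsilon)\}$. The function $w$ is bounded and vanishes for $|x-y|>Cb$. By Riemann summation, $w(x,y)=g_E((x-y)/b)+o(1)$, uniformly over $x\in R_\lambda$ at distance more than $Cb$ from $\partial R_\lambda$.

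*Centering.* For bounded weights $a_i$ depending only on the sites, the cumulant expansion gives $\mathbb E\{n^{-1}\sum a_iY(s_i)\}^4=O(\lambda^{-2d})$. On $G$, either estimator differs from

$$
U=\Delta^{-2}\lambda^{-d}\sum_{i,l}\hat w(s_i,s_l)Y(s_i)Y(s_l)
$$

by at most three terms, each $O(b^d)$ times a product of two such weighted means. The difference is $O(b^{-2})$ in $L^2$.

*Conditional variance.* With $w$ in place of $\hat w$, the conditional variance of $U$ is

$$
\Delta^{-4}\lambda^{-2d}\sum_{i,l,i',l'}w(s_i,s_l)w(s_{i'},s_{l'})\{2\sigma(s_i-s_{i'})\sigma(s_l-s_{l'})+\operatorname{cum}_{ili'l'}\}.
$$

Take expectations. In the cumulant terms, and in the terms where $\{i,i'\}$ meets $\{l,l'\}$, all sites are linked by integrable factors. These terms total $O(\lambda^{-d})$. With $\tau(dh)=\sigma(h)dh+\Delta^{-1}\sigma(0)\delta_0(dh)$, the others give

$$
2\lambda^{-2d}\int w(x,y)w(x+h,y+h')\,dx\,dy\,\tau(dh)\tau(dh')+o(b^{-2})=\frac{2b^d}{\lambda^d}K(E)\xi^2+o(b^{-2}),
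$$

by dominated convergence. The same computation with absolute values shows that restoring $\hat w$ costs $O(\epsilon b^{-2})$.

*Conditional mean.* For $A\subset R_\lambda$, let $Z(A)=\Delta^{-2}|A|^{-1}\sum_{s_i,s_l\in A}\sigma(s_i-s_l)$. Then $\Xi=Z(R_\lambda)$, and the conditional mean of $U$ is $N^{-1}\sum_kZ(E_k)/(1+\epsilon_k)$. Moreover,

$$
\mathbb EZ(A)=\frac{\sigma(0)}\Delta+\frac{1-1/n}{|A|}\int g_A\sigma .
$$

Hoeffding's decomposition gives $\operatorname{Var}Z(A)=O(1/|A|)$. Since $w$ is bounded, it also gives variance $O(\lambda^{-d})$ for both $N^{-1}\sum Z(E_k)$ and the centered variable $N^{-1}\sum\epsilon_k$. On $G$,

$$
\frac{Z(E_k)}{1+\epsilon_k}=Z(E_k)-\epsilon_k\mathbb EZ(E_1)+O\big(\epsilon|Z(E_k)-\mathbb EZ(E_1)|+\epsilon^2\big).
$$

The remainder is $O(b^{-d}\log^2\lambda)=o(1/b)$ in $L^2$. Thus the conditional bias equals $\mathbb EZ(E_1)-\mathbb EZ(R_\lambda)+o(1/b)$ in $L^2$. By (S.1), this is $-\Phi(E)/b+o(1/b)$. Adding squared bias and variance completes the proof. □

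### B. A bound from counting parallelograms

The energy $\Lambda(E)$ measures the parallelograms with vertices in $E$. We count each one by its shorter side. This is a continuous version of the familiar count of the two families of trivial additive quadruples.

Let $X,X'$ be independent and uniform in the unit ball, and put $q_d(v)=\mathbb P(|X-X'|^d>v)$. The derivative of $q_d$ is minus the normalized covariogram of that ball at distance $v^{1/d}$. So $q_d$ is nonincreasing and convex. With $\pi_d=(\omega_d/\omega_{d-1})^d$, define the nondecreasing function

$$
\Psi_d(a)=2d\pi_d\int_0^1t^{d-1}(1-t)^2\,q_d\Big(\frac{\pi_dt^d}{a(1-t)}\Big)\,dt .
$$

**Lemma B.1.** *Let $E$ have volume one and finite perimeter. If $|\{V_E<1\}|\ge\pi_d/a$, then $aK(E)\ge\Psi_d(a)$. The hypothesis holds for $a=m(E)$.*

*Proof.* Write $V=V_E$, $g=g_E$, $v_*=|\{V<1\}|$ and $A_h=E\cap(E+h)$. The quantity

$$
g_{A_h}(k)=|E\cap(E+h)\cap(E+k)\cap(E+h+k)|
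$$

is symmetric in $(h,k)$, and its integral in $k$ is $g(h)^2$. Hence

$$
K(E)=2\int\Big\{g(h)^2-\int_{V(k)<V(h)}g_{A_h}(k)\,dk\Big\}dh .
$$

Riesz's inequality says that $\int_Cg_A$ does not decrease when $A$ and $C$ are replaced by centered balls of the same volumes (Lieb and Loss, 2001, Theorem 3.7). It gives

$$
K(E)\ge2\int g(h)^2\,q_d\big(v_*V(h)^d/g(h)\big)\,dh .
$$

The integrand is nondecreasing in the value $g(h)$. The map $h\mapsto\tau=v_*V(h)^d$ sends Lebesgue measure to Lebesgue measure on $(0,\infty)$. By (S.1), $g(h)\ge1-(a\tau/\pi_d)^{1/d}$. Substituting $\tau=\pi_dt^d/a$ proves the first claim.

Finally, $v_*$ is $\omega_d$ times the spherical mean of $V^{-d}$. Jensen's inequality gives $v_*\ge\pi_d/m(E)$. □

**Lemma B.2.** *For $d=2$, $\Psi_2(8/7)>0.4605>1.001K(B)$.*

*Proof.* For $0\le s\le2$,

$$
q_2(s^2)=\frac2\pi(1-s^2)\arccos\frac s2+\frac s\pi\Big(1+\frac{s^2}2\Big)\sqrt{1-\frac{s^2}4}.
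$$

For disjoint intervals $I\subset[0,1]$, Jensen's inequality gives $\Psi_2(8/7)\ge\pi^2\sum_Iw_Iq_2(v_I)$, where

$$
w_I=\int_It(1-t)^2dt,\qquad v_I=\frac{7\pi^2}{32w_I}\int_It^3(1-t)\,dt .
$$

Use consecutive intervals starting at zero. The last two rows below are rounded down.

| Right endpoint | .2 | .3 | .4 | .5 | .55 | .6 | .65 | .7 |
|---|---|---|---|---|---|---|---|---|
| $v_I$ | .0481 | .1861 | .4129 | .7998 | 1.2534 | 1.6794 | 2.2472 | 3.0220 |
| $10^3w_I$ | 15.06 | 13.95 | 14.70 | 13.55 | 5.91 | 5.19 | 4.39 | 3.56 |
| $q_2(v_I)$ | .956 | .847 | .698 | .497 | .322 | .203 | .096 | .021 |

The sum exceeds $0.04666$, and $0.04666\,\pi^2>0.4605$. □

These two lemmas prove Theorem 1 when $m(E)\ge8/7$.

### C. Proof of Theorem 1 when $m(E)<8/7$

Let $D$ be the unit disc. Put $\Lambda_0=\Lambda(D)=\pi^3-16\pi/3$ and $F=1_D*1_D*1_D$. The function $F$ is radial, and we also write $F(r)$ for its profile.

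**Lemma C.1.** *For every planar set $A$ of finite area, $\int_AF\le\Lambda(A)^{1/4}\Lambda_0^{3/4}$, with equality for $A=D$. Moreover, $F(1)=3\Lambda_0/(4\pi)$ and $|\nabla F|\le4$.*

*Proof.* Since $\Lambda(A)=(2\pi)^{-2}\int|\hat1_A|^4$, the first claim follows from Parseval's identity and Hölder's inequality. For $A=rD$ it reads $\int_{rD}F\le r^{3/2}\Lambda_0$, with equality at $r=1$. Differentiating there gives $F(1)$.

Fourier inversion gives

$$
F'(r)=-4\pi^2\int_0^\infty J_1(k)^3J_1(rk)\,\frac{dk}k ,
$$

where $J_1$ is the Bessel function. The measure $dk/k$ is invariant under dilations, so Hölder's inequality yields $|F'(r)|\le|F'(1)|$. At distance $2\sin(\theta/2)$, $g_D$ equals $\pi-\theta-\sin\theta$. Differentiating $F=g_D*1_D$ therefore gives

$$
|F'(1)|=2\int_0^\pi(\pi-\theta-\sin\theta)\cos\theta\,d\theta=4.\qquad\square
$$

The next lemma refines the Fourier method of Hurwitz (1901). We identify $\mathbb R^2$ with $\mathbb C$ and write $\|f\|^2=(2\pi)^{-1}\int_0^{2\pi}|f|^2$.

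**Lemma C.2.** *Let $z(s)$ be a smooth, positively oriented Jordan curve of length $2\pi$, parametrized by arc length. Suppose that $\int z'(s)^2ds=0$ and that the enclosed area is $\pi(1-\varepsilon)$, with $\varepsilon\le1/8$. After a rigid motion, $w(s)=z(s)-e^{is}$ satisfies $\|w\|^2\le5\varepsilon/18$.*

*Proof.* Write $-iz'=\sum_{k\ne0}y_ke^{iks}$ and $x_k=|y_k|^2$, so that $\sum x_k=1$. Move the curve so that $z$ has mean zero and $y_1=1-\eta\ge0$. With sums over $k\ne0,1$,

$$
\varepsilon=\sum\Big(1-\frac1k\Big)x_k,\qquad \|w\|^2=\eta^2+\sum\frac{x_k}{k^2},\qquad X:=\sum x_k=2\eta-\eta^2 .
$$

In particular, $X\le2\varepsilon\le1/4$. Put $X_+=\sum_{k\ge2}x_k$ and $X_-=\sum_{k\le-2}x_k$.

We first bound the low frequencies. The condition $\int z'^2=0$ says that $y_1y_{-1}=-\sum_{k\ge2}y_ky_{-k}$. Hence

$$
(1-\eta)|y_{-1}|\le\sqrt{X_+X_-}\le(X-x_{-1})/2 .
$$

The outer inequality gives $(1-\eta+|y_{-1}|)^2\le1$. The first inequality gives $x_{-1}\le X_-X/(1-X)$. Next, the nonnegative function $2-2\operatorname{Re}(-iz'e^{-is})$ has mean $2\eta$, which bounds its Fourier coefficients. Thus $|y_2|\le2\eta$ and $|y_3+\bar y_{-1}|\le2\eta$. Altogether,

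$$
x_{-1}\le\eta^2,\qquad x_{-1}\le X_-/3,\qquad x_2\le4\eta^2,\qquad x_3\le9\eta^2. \tag{C.1}
$$

Comparing the coefficients of each $x_k$ and applying (C.1), we obtain

$$
\begin{aligned}
\varepsilon&\ge\tfrac34X-\tfrac14x_2-\tfrac1{12}x_3\ \ge\ \tfrac32\eta-\tfrac52\eta^2,\\
\tfrac14\varepsilon-\|w\|^2&\ge\tfrac18X-\tfrac58x_{-1}-\tfrac14x_2-\tfrac5{72}x_3-\eta^2\ \ge\ \tfrac14\eta-\tfrac{27}8\eta^2,\\
\tfrac12\varepsilon-\|w\|^2&\ge\tfrac5{16}(X-x_{-1}-x_2)-\tfrac{13}{144}x_3+\tfrac3{16}X_--\eta^2\ \ge\ \tfrac58\eta-\tfrac{27}8\eta^2 .
\end{aligned}
$$

Since $\varepsilon\le1/8$ and $X\le1/4$, the first line forces $\eta\le1/10$. If $\eta\le2/27$, the second line gives $\|w\|^2\le\varepsilon/4$. If $2/27\le\eta\le1/10$, the right side of the third line is at least $1/36\ge2\varepsilon/9$. Then $\|w\|^2\le5\varepsilon/18$. □

*Step 1 (Jordan domains).* Let $\Omega$ be a smooth Jordan domain with $m(\Omega)\le8/7$. We show that $\mathcal R(\Omega)\ge m(\Omega)^{1/50}$.

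Among the images of $\Omega$ under linear maps of determinant one, there is one of least perimeter (cf. Petty, 1961). Passing to it preserves $K$ and does not increase $m$, so it suffices to treat that image. Its perimeter is stationary under traceless linear deformations, which means that $\int z'^2=0$. Scale the perimeter to $2\pi$. Then $|\Omega|=\pi(1-\varepsilon)$ with $\varepsilon=1-1/m(\Omega)\le1/8$, and Lemma C.2 applies.

Put $z_t=e^{is}+tw$ and $F_0=F-F(1)$. By Stokes' theorem,

$$
\int_\Omega F_0-\int_DF_0=\int_0^1\!\!\int_0^{2\pi}F_0(z_t)\det(w,\partial_sz_t)\,ds\,dt .
$$

Here $|\partial_sz_t|\le1$, and $|F_0(z_t)|\le4t|w|$ by Lemma C.1. The right side is therefore at least $-4\pi\|w\|^2$. Consequently,

$$
\int_\Omega F\ge\Lambda_0\Big(1-\frac34\varepsilon\Big)-\frac{10\pi}9\varepsilon\ge\Lambda_0(1-0.995\,\varepsilon),
$$

because $10\pi/(9\Lambda_0)=0.2449\ldots$. Lemma C.1 now gives

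$$
\mathcal R(\Omega)=\frac{\Lambda(\Omega)}{\Lambda_0(1-\varepsilon)^4}\ge\Big(1+\frac{m(\Omega)-1}{200}\Big)^4\ge m(\Omega)^{1/50}.
$$

*Step 2 (Holes and further components).* Let $E$ be bounded and smooth, with $\operatorname{Per}(E)=2\pi$ and $m(E)\le8/7$. Its boundary consists of finitely many Jordan curves of lengths $2\pi l_i$, with $\sum l_i=1$. They enclose domains $\Omega_i$ with $|\Omega_i|\le\pi l_i^2$, and $1_E=\sum\pm1_{\Omega_i}$.

Since $|E|\ge7\pi/8$, some domain $\Omega$ with a plus sign has $l_i=1-q\ge7/8$. Then $|E\triangle\Omega|\le\pi q^2$. Also $7/8\le(1-q)^2+q^2$, so $q\le1/14$. It follows that $|\Omega|\ge0.86\pi$ and $1-q\le|\Omega|/|E|\le(1-q)^{-1}$. Hence

$$
m(\Omega)\le m(E)\le(1-q)^{-3}m(\Omega).
$$

Step 1 thus applies to $\Omega$. In particular, $K(\Omega)\ge\frac78K(B)>0.4$.

A parallelogram in $\Omega$ that is not in $E$ has one of its four vertices in $\Omega\setminus E$. Therefore $\Lambda(E)\ge\Lambda(\Omega)-4|\Omega\setminus E||\Omega|^2$, and

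$$
\frac{\Lambda(E)/|E|^4}{\Lambda(\Omega)/|\Omega|^4}\ge\Big(1-\frac{10|\Omega\setminus E|}{|\Omega|}\Big)\Big(1-\frac{4|E\setminus\Omega|}{|\Omega|}\Big)\ge1-12q^2\ge1-q .
$$

The squared perimeters have ratio $(1-q)^{-2}$. We conclude that $\mathcal R(E)\ge\mathcal R(\Omega)/(1-q)\ge m(E)^{1/50}$.

*Step 3 (General sets).* A set of finite area and perimeter is an $L^1$ limit of bounded smooth sets whose perimeters converge to its own (Maggi, 2012, Theorem 13.8). The functional $\Lambda$ is continuous under this convergence. So the bound of Step 2 holds whenever $m(E)<8/7$.

Together with Section B, this proves the inequality of Theorem 1. If $\mathcal R(E)=1$, then $m(E)=1$ and $E$ is a disc. □

### D. Proof of Theorem 2

We convert the perimeter into a bound on Fisher information, using Gaussian isoperimetry along the heat flow as in Bakry and Ledoux (1996). We then compare the flow at two different times. That step is in the spirit of entropic interpolation (Léonard, 2014).

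*Step 1 (A good subset).* Put $\kappa=(1+1/d)\operatorname{Per}(E)$. By compactness in $BV$, some measurable $A\subset E$ minimizes $\operatorname{Per}(A)-\kappa|A|$. Comparison with $E$ gives

$$
|A|\ge1/(d+1),\qquad \operatorname{Per}(A)\le\kappa|A| .
$$

Let $f\ge0$ be smooth. For almost every $t$, comparison with $A\cap\{f<t\}$ gives

$$
\mathcal H^{d-1}(\partial^*A\cap\{f>t\})\le\kappa|A\cap\{f>t\}|+\mathcal H^{d-1}(A\cap\{f=t\}).
$$

Integrating in $t$ and using the coarea formula,

$$
\int_{\partial^*A}f\le\int_A(\kappa f+|\nabla f|). \tag{D.1}
$$

*Step 2 (Smoothing).* Let $\varphi_t$ be the $N(0,tI_d)$ density. Put

$$
u_t=1_A*\varphi_t,\qquad p_t=u_t/|A|,\qquad I(t)=\int p_t|\nabla\log p_t|^2 .
$$

Take $t_0=\sqrt d/\kappa^2$ and $u=u_{t_0}$. Define $z(x)$ by $u(x)=\mathbb P\{N(0,1)>z(x)\}$. Let $\ell=\phi(z)/u$, where $\phi$ is the standard normal density.

Among sets of given Gaussian measure, half-spaces maximize the first moment in a given direction and minimize Gaussian perimeter. These two facts give

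$$
\sqrt{t_0}\,|\nabla u(x)|\le u(x)\ell(x)\le\sqrt{t_0}\int_{\partial^*A}\varphi_{t_0}(x-y)\,d\mathcal H^{d-1}(y). \tag{D.2}
$$

The left inequality says that $|\nabla z|\le t_0^{-1/2}$. The normal hazard function is 1-Lipschitz, so $|\nabla\ell|\le t_0^{-1/2}$ too.

Integrating the right inequality gives $\int u\ell\le\sqrt{t_0}\,\kappa|A|$. Now multiply that inequality by $\ell$, integrate, and apply (D.1) to $f=\ell*\varphi_{t_0}$. This yields

$$
\int u\ell^2\le\sqrt{t_0}\,\kappa\int u\ell+|A|\le(\sqrt d+1)|A| . \tag{D.3}
$$

By (D.2) and (D.3), $I(t_0)\le d/v$, where $v=d\kappa^{-2}/(1+d^{-1/2})$. Reciprocal Fisher information is superadditive under convolution (Stam, 1959). Hence

$$
I(s)\le d/(v+s-t_0),\qquad s\ge t_0. \tag{D.4}
$$

We also have $-\log u\le\ell^2+1$. This is clear for $z\le0$. For $z>0$ we have $\ell>z$, and so $-\log u=z^2/2+\log(\sqrt{2\pi}\,\ell)\le\ell^2/2+\ell$.

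*Step 3 (Two times).* Define $L(s,t)=\int p_s\log(u_t^2/p_s)$. By Jensen's inequality, $L(s,t)\le\log\int u_t^2$. By Step 2,

$$
L(t_0,t_0)=\log|A|+\int p_{t_0}\log u\ge-\log(d+1)-\sqrt d-2 .
$$

Consider a path with $ds/dt=\theta$, and write $\mathbf a=\nabla\log u_s$ and $\mathbf b=\nabla\log u_t$. The heat equation and integration by parts give

$$
\frac{dL}{dt}=\int p_s\Big\{|\mathbf b|^2-(1+\theta)\,\mathbf a\cdot\mathbf b+\frac\theta2|\mathbf a|^2\Big\}\ge-\frac{1+\theta^2}4I(s).
$$

These operations are justified because $A$ is bounded: $p_s$ has Gaussian tails, while $\log u_t$ and its derivatives grow at most polynomially.

Choose the path

$$
t=t_0+\tfrac83v(\tfrac12-\theta),\qquad s=t_0+\tfrac43v(\tfrac14-\theta^2),
$$

with $\theta$ decreasing from $1/2$ to $0$. Along it, $ds/dt=\theta$ and $v+s-t_0=\frac43v(1-\theta^2)$. By (D.4), $L$ falls by at most

$$
\frac d2\int_0^{1/2}\frac{1+\theta^2}{1-\theta^2}\,d\theta=\frac d2\Big(\log3-\frac12\Big).
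$$

At the endpoint $t_1=t_0+4v/3$, we therefore have

$$
\int u_{t_1}^2\ge(d+1)^{-1}e^{-\sqrt d-2}(e/9)^{d/4}.
$$

*Step 4 (Conclusion).* By the Cauchy–Schwarz inequality,

$$
\int u_{t_1}^2=\int g_A\varphi_{2t_1}\le K(E)^{1/2}(8\pi t_1)^{-d/4}.
$$

Now use $t_1\ge4v/3$ and $v^{d/2}\ge d^{d/2}\operatorname{Per}(E)^{-d}e^{-1-\sqrt d/2}$ to obtain

$$
K(E)\operatorname{Per}(E)^d\ge(32\pi ed/27)^{d/2}(d+1)^{-2}e^{-5\sqrt d/2-5}. \tag{D.5}
$$

The sharp Young inequality $\|f*f\|_2^2\le(16/27)^{d/2}\|f\|_{4/3}^4$ (Beckner, 1975) gives $K(B)\le(16/27)^{d/2}$. Also $\operatorname{Per}(B)^d=d^d\omega_d\le(2\pi ed)^{d/2}$. Dividing (D.5) by these bounds proves the lower bound on $\mathcal R(E)$.

These bounds, together with (D.5) for $E=B$, show that $\{K(B)\operatorname{Per}(B)^d\}^{2/d}\sim32\pi ed/27$. For the cube, $K\operatorname{Per}^d=(4d/3)^d$. The last claim follows. □

### E. Proofs of Corollary 1 and Theorem 3

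*Proof of Corollary 1.* The mean of $V_{QE}(h)$ over rotations $Q$ is $m(E)^{1/d}V_B(h)$. So the mean of $\Phi_j(QE)$ is $m(E)^{1/d}\Phi_j(B)$. By Jensen's inequality, the mean of $S_1(QE)$ is at least $m(E)^{2/d}S_1(B)$. With (4.1) and Theorem 1, this proves (iii).

For radial $\sigma_j$, $\Phi_j(QE)$ does not depend on $Q$. This gives the identity in (i), and Theorems 1 and 2 give the rest.

Part (ii) reduces to (i) by a change of variables, since $V_{TE}(Th)=V_E(h)$ and $K(TE)=K(E)$. □

*Proof of Theorem 3.* Let $h^\perp$ denote $h$ rotated by a right angle. Let $C$ be the symmetric convex body whose support function satisfies $2H_C(h^\perp)=V_E(h)$. Then $V_C=V_E$. Fubini's theorem gives

$$
2\int_{\partial^*E}H_C(\nu)=\int_{\partial^*E}V_C(\nu^\perp)=\int_{\partial C}V_E(\nu^\perp)=2\int_{\partial C}H_C(\nu)=4|C| .
$$

Wulff's inequality states that $\int_{\partial^*E}H_C(\nu)\ge2(|C||E|)^{1/2}$ (Maggi, 2012, Chapter 20). Hence $|C|\ge1$.

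Mahler (1939) proved that $|C||C^\circ|\ge8$ for symmetric planar convex bodies, where $C^\circ$ is the polar body. Thus $|\{V_E<1\}|=|C^\circ|/4\ge2/|C|$. Lemmas B.1 and B.2 apply with $a=\pi^2|C|/8>8/7$, and give

$$
\tfrac18\pi^2|C|\,K(E)\ge K(B)\ge K(W).
$$

Since $|C|^{-1/2}C$ is a template,

$$
S_1(E)=|C|\,S_1(|C|^{-1/2}C)\ge|C|\,S_1(W).
$$

Therefore $S_1(E)K(E)\ge(8/\pi^2)S_1(W)K(W)$. Now apply (4.1) with $d=2$. □

## References

- Bakry, D. and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 259–281.
- Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102, 159–182.
- Chodosh, O. and M. Gianocca (2026). No compromise in the liquid drop model. arXiv:2608.11517.
- Deng, K. and S. Luo (2026). Classification of minimizers for the Riesz liquid drop model in dimension three. arXiv:2612.22534.
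- Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Anal. Stereol.* 30, 39–51.
- Hurwitz, A. (1901). Sur le problème des isopérimètres. *C. R. Acad. Sci. Paris* 132, 401–403.
- Knüpfer, H. and C. B. Muratov (2013). On an isoperimetric problem with a competing nonlocal term I: The planar case. *Comm. Pure Appl. Math.* 66, 1129–1162.
- Kolokotrones, T., J. H. Stock, and C. D. Walker (2024). Is Newey–West optimal among first-order kernels? *J. Econometrics* 240(2).
- Lahiri, S. N. and J. Zhu (2006). Resampling methods for spatial regression models under a class of stochastic designs. *Ann. Statist.* 34, 1774–1813.
- Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 1533–1574.
- Li, Y. and S. Zhang (2026). Spatial subsample bootstraps for high-dimensional spatial data with irregular spacing. *Statist. Sinica*, doi:10.5705/ss.202026.0032.
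- Lieb, E. H. and M. Loss (2001). *Analysis* (2nd ed.). Providence: American Mathematical Society.
- Maggi, F. (2012). *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge: Cambridge University Press.
- Mahler, K. (1939). Ein Minimalproblem für konvexe Polygone. *Mathematica (Zutphen) B* 7, 118–127.
- Nordman, D. J. and S. N. Lahiri (2004). On optimal spatial subsample size for variance estimation. *Ann. Statist.* 32, 1981–2027.
- Petty, C. M. (1961). Surface area of a convex body under affine transformations. *Proc. Amer. Math. Soc.* 12, 824–828.
- Shao, X. (2013). Large values of the additive energy in $\mathbb R^d$ and $\mathbb Z^d$. arXiv:1308.2247.
- Sherman, M. (1996). Variance estimation for statistics computed from spatial lattice data. *J. R. Stat. Soc. Ser. B* 58, 509–523.
- Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2, 101–112.
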